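\documentclass[pra,onecolumn,10pt]{revtex4}
\usepackage{amsmath,amssymb,amsthm,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Optimal estimation of the distance between quantum measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many uses of two black-box measurement devices are needed to estimate their distance, when both the outcomes and the post-measurement states are available. For measurements with at most $k$ outcomes, Wang showed that $O(k^5\log(k)/\eps^{12})$ queries give precision $\eps$ in any dimension. We show that the optimal number is $\Theta(k/(\eps^2\log k))$. More generally, for confidence $1-\delta$ it is $\Theta\big(k/[\eps^2\log(1+k/\log(1/\delta))]\big)$. The algorithm is non-adaptive and efficient, and the lower bound holds even if one measurement is known. The main tool is an exact conversion of the quantum data belonging to each outcome into one Gaussian sample in $\R^8$. We also determine the query complexity of three related tasks: 1.~estimating the distance to a finite set of measurements; 2.~testing whether two unknown measurements are equal; 3.~testing the stabilizer measurements.
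\end{abstract}

\maketitle

\section{Introduction}

A measurement device reports an outcome and also leaves a quantum state behind. In error correction and many other protocols the computation continues on that state, so a comparison of two devices has to account for both. Tomography does this, but its cost grows exponentially with the number of particles.

Wang \cite{Wan12} showed that this cost can be avoided (see also the survey \cite{MdW16}). He defined a metric $\Delta$ on measurements and gave dimension-independent testers for stabilizer, local and permutation-invariant measurements. He also proved two theorems about arbitrary measurements with at most $k$ outcomes. First, the distance between two unknown measurements can be estimated with precision $\eps$ from $O(k^5\log(k)/\eps^{12})$ queries. Second, a set of $m$ measurements with pairwise distances at least $\gamma$ can be $\eps$-tested with $O(\max\{k^2\log(k)/a^8,\log(m)/a^2\})$ queries, where $a=\min\{\eps,\gamma\}$. He left lower bounds and optimality open.

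Later work bears on these questions from several sides. Locality (junta) testing of unitaries and channels was studied to optimality by Bao, Gao and Yao \cite{BGY26}, and we do not revisit locality. For distance estimation, $\sqrt2\Delta$ is the Bures distance between two Choi states of rank at most $k$. The dimension reduction of Lowe and Tan \cite{LT26}, followed by tomography, therefore gives $O(k^2/\eps^2)$ queries. This is the best bound we could read off from the literature, and for general states of rank $k$ a nearly quadratic dependence on $k$ is necessary \cite{LJ26}. Classically, $\Delta$ is the Hellinger distance. Han, Jiao and Weissman \cite{HJW16} showed that its \emph{square} is estimated with root mean square error $\eps$ from $\Theta(k/(\eps^2\log k))$ samples, when this number is polynomial in $k$. Taking a square root of that estimate costs a further factor $1/\eps^2$.

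In this paper we determine the query complexity of distance estimation in all parameters. Let
\begin{equation}
Q(k,\ell)=\frac{k}{\ln(1+k/\ell)}.
\end{equation}
Our main result (Theorems \ref{thm:upper} and \ref{thm:lower}) is that, for $k\ge2$, $\delta\le1/3$ and $\eps$ below an absolute constant, precision $\eps$ and confidence $1-\delta$ are achieved with
\begin{equation}
\Theta\big(Q(k,\ln(1/\delta))/\eps^2\big)
\end{equation}
queries and no fewer. At constant confidence this is $\Theta(k/(\eps^2\log k))$. In particular, at fixed precision the distance can be estimated although most outcomes never occur. We obtain three more tight bounds. The distance to a set of $m$ known measurements is estimated with $\Theta(Q(k,\ln m)/\eps^2)$ queries in the worst case. This is $O((k+\log m)/\eps^2)$, and no separation $\gamma$ is needed. Equality of two unknown measurements is tested with $\Theta(\min\{k^{2/3}/\eps^{8/3},k^{3/4}/\eps^2\})$ queries, in place of $O(k^5\log(k)/\eps^{12})$. The stabilizer measurements are tested with $\Theta(1/\eps^2)$ queries, in place of $O(1/\eps^4)$.

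Like all the algorithms of \cite{Wan12}, ours apply the device to half of a maximally entangled state. We then process the post-measurement states of each outcome by weak Schur sampling, which is known to be optimal for estimating the overlap of two pure states \cite{FRS+20}. The new step is to observe that, after a Poisson number of queries, the result can be converted \emph{exactly} into a Gaussian sample of fixed dimension. The distance becomes a Lipschitz function of the mean, and one deconvolution handles all outcomes, rare or frequent. The conversion is related to random dimension reduction \cite{YSM23,LT26} and to heterodyne detection on irreducible blocks of Fock space \cite{Rub26}. Deconvolution kernels go back to \cite{SC90}. Gaining a logarithm by unbiased estimation of an approximant, and proving optimality by matching moments, are ideas of \cite{LNS99,CL11,VV11,WY16}.

Sec.~\ref{sec:pre} fixes the model and collects some tools. Sec.~\ref{sec:dist} proves the main result. Secs.~\ref{sec:finite}, \ref{sec:equal} and \ref{sec:stab} treat finite sets, equality and stabilizer measurements, and Sec.~\ref{sec:concl} lists open problems. Two longer proofs are given in the appendices.

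\section{Preliminaries}
\label{sec:pre}

\subsection{The Metric and the Query Model}

A measurement on $\C^D$ is a sequence $M=\{M_i\}_{i\ge1}$ of operators with $\sum_iM_i^\dagger M_i=I$. It has \emph{at most $k$ outcomes} if $M_i=0$ for $i>k$. A query applies $M$ to a register of our choice, possibly entangled with others, and returns the outcome and the post-measurement state. Queries may be adaptive, and query bounds are worst-case bounds.

Let $\ket{\Phi}=D^{-1/2}\sum_j\ket j\ket j$, $v(A)=(A\otimes I)\ket\Phi$ and $p(A)=\|v(A)\|^2$. For $A\ne0$ let $\tilde v(A)=v(A)/\|v(A)\|$. The metric of \cite{Wan12} is given by
\begin{equation}
\Delta^2(M,N)=1-\frac1D\sum_i|\tr(M_i^\dagger N_i)|=1-\sum_i|\ip{v(M_i)}{v(N_i)}|.
\label{eq:Delta}
\end{equation}
For a set $\cS$ we write $\Delta(M,\cS)=\min_{N\in\cS}\Delta(M,N)$. An $\eps$-tester for $\cS$ accepts members of $\cS$, and rejects every $M$ with $\Delta(M,\cS)\ge\eps$, each with probability at least $2/3$. An estimate has precision $\eps$ and confidence $1-\delta$ if its additive error is at most $\eps$ with probability at least $1-\delta$. We may assume that estimates of a distance lie in $[0,1]$, so their squares have precision $2\eps$.

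A \emph{Choi query} applies $M$ to the first half of $\ket\Phi$. It returns $i$ with probability $p(M_i)$, together with the state $\tilde v(M_i)$. For a distribution $p$, the \emph{classical measurement} $\{\sqrt{p_i}\,I\}$ returns a sample from $p$ and leaves every input unchanged. So any algorithm that queries it is a randomized function of independent samples from $p$.

\subsection{Useful Tools}

The letter $C$ denotes absolute constants that may change from line to line. We will use that $Q$ increases with $\ell$, and that
\begin{equation}
\ell\le Q(k,\ell)\le k+\ell,\qquad Q(k,a\ell)\le aQ(k,\ell)\ \ (a\ge1),\qquad Q(k,\ell)=\Theta\Big(\frac k{1+\ln(k/\ell)}\Big)\ \ (k\ge\ell).
\end{equation}

\subsubsection{Probability Theory}

If we draw $\Poi(\lambda)$ samples from $p$, the outcome counts are independent with laws $\Poi(\lambda p_i)$. A $\Poi(\lambda)$ variable is below $\lambda/2$ with probability at most $e^{-\lambda/8}$, and above $2\lambda$ with probability at most $e^{-\lambda/3}$.

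A variable $X$ is \emph{$\sigma$-subgaussian} if $\E e^{\lambda X}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. This holds if $X$ is centered and lies in an interval of length $2\sigma$. It also holds if $X$ is a centered $\sigma$-Lipschitz function of independent Gaussians of variance at most $1$ \cite{BLM13}.

Suppose the coordinates of $e,e'\in\R^k$ are all independent and $\sigma$-subgaussian, $a\in\R^k$ and $\ell\ge1$. Then, with probability at least $1-e^{-\ell}/2$,
\begin{equation}
\big|\ip{a+e}{a+e'}-\|a\|^2\big|\le C\sigma\sqrt\ell\,\|a\|+C\sigma^2(\sqrt{k\ell}+\ell).
\label{eq:bern}
\end{equation}
Indeed, $\ip a{e+e'}$ is $\sqrt2\sigma\|a\|$-subgaussian, and for $\lambda^2\sigma^4\le1/2$ we have
$\E e^{\lambda e_ie_i'}\le\E e^{\lambda^2\sigma^2e_i^2/2}\le(1-\lambda^2\sigma^4)^{-1/2}\le e^{\lambda^2\sigma^4}$. Chernoff's bound applied to both terms gives Eq.~(\ref{eq:bern}).

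\subsubsection{Weak Schur Sampling}

Weak Schur sampling on $r$ registers of the same dimension measures the projectors onto the isotypic components of the symmetric group $S_r$. These projectors are linear combinations of permutations, with coefficients that do not depend on the dimension. The measurement can be implemented in time polynomial in $r$ and in the logarithms of the dimension and the inverse accuracy \cite{Bea97,CHW07}.

On $(\C^2)^{\otimes r}$, the projector $\Pi_j$ of the Young diagram $(r-j,j)$ projects onto total spin $r/2-j$. By the Clebsch--Gordan rule,
\begin{equation}
\mathrm{Sym}^x(\C^2)\otimes\mathrm{Sym}^y(\C^2)=\bigoplus_{j=0}^{\min\{x,y\}}V_{x,y,j},
\label{eq:CG}
\end{equation}
where $V_{x,y,j}$ is the irreducible representation of $SU(2)$ of dimension $x+y-2j+1$. On this space $\Pi_j$ is the projector onto $V_{x,y,j}$.

\section{Estimating the Distance Between Two Measurements}
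\label{sec:dist}

For two vectors $U,W$ in a Hilbert space, let
\begin{equation}
h(U,W)=\min_{\theta\in\R}\|U-e^{i\theta}W\|=\sqrt{\|U\|^2+\|W\|^2-2|\ip UW|}.
\end{equation}
By the triangle inequality, $h$ is a $\sqrt2$-Lipschitz function of the pair $(U,W)$. By Eq.~(\ref{eq:Delta}), $\sqrt2\Delta(M,N)$ is the Euclidean norm of the vector with entries $h(v(M_i),v(N_i))$. We will estimate each entry with a very small bias. The individual estimates may be noisy, because the noise averages out over the outcomes.

\subsection{Reduction to Gaussian Samples}

The data belonging to one outcome are described by the following experiment $\mathcal E(\mu)$, where $\mu=(U,W)$. Draw independent $x\sim\Poi(\|U\|^2)$ and $y\sim\Poi(\|W\|^2)$. Apply weak Schur sampling to $x$ copies of $U/\|U\|$ together with $y$ copies of $W/\|W\|$, obtaining a diagram $(x+y-j,j)$. The result is $\tau=(x,y,j)$, and its law is
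\begin{equation}
P(\tau|\mu)=\frac{e^{-\|U\|^2-\|W\|^2}}{x!\,y!}\big\|\Pi_j(U^{\otimes x}\otimes W^{\otimes y})\big\|^2.
\label{eq:law}
\end{equation}
Both this law and $h(\mu)$ are unchanged when an isometry is applied to the span of $U$ and $W$. So in the analysis we may assume $\mu\in\C^2\times\C^2=\R^8$. In particular, no diagram with more than two rows occurs, and $j\le\min\{x,y\}$.

The group $G=U(1)\times U(1)\times SU(2)$ acts on $\C^2\times\C^2$ by $(U,W)\mapsto(e^{i\alpha}VU,e^{i\beta}VW)$, and it preserves $h$. The next lemma turns $\tau$ into a Gaussian sample centered at a random point of the orbit of $\mu$.

\begin{lemma}
\label{lem:gauss}
For $\tau=(x,y,j)$ let $d_\tau=x+y-2j+1$. Then $\omega_\tau(z)=P(\tau|z)/(\pi^4d_\tau)$ is a probability density on $\C^2\times\C^2$. If $\tau$ is the result of $\mathcal E(\mu)$ and $z$ is then drawn from $\omega_\tau$, then $z$ has the law of $g\mu+\xi$. Here $g$ is Haar-random in $G$, and $\xi\in\R^8$ is independent of $g$ and has independent centered Gaussian coordinates of variance $1/2$.
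\end{lemma}

\begin{proof}
Consider the Fock space $\bigoplus_{x,y\ge0}\mathrm{Sym}^x(\C^2)\otimes\mathrm{Sym}^y(\C^2)$ and the coherent states
\begin{equation}
\ket\mu=e^{-\|\mu\|^2/2}\bigoplus_{x,y\ge0}\frac{U^{\otimes x}\otimes W^{\otimes y}}{\sqrt{x!\,y!}}.
\end{equation}
They satisfy the standard identities $|\langle z|\mu\rangle|^2=e^{-\|z-\mu\|^2}$ and $\pi^{-4}\int\ket z\bra z\,dz=I$. By Eq.~(\ref{eq:CG}), the Fock space is the direct sum of the spaces $V_\tau$. If $E_\tau$ is the projector onto $V_\tau$, then Eq.~(\ref{eq:law}) says that $P(\tau|\mu)=\bra\mu E_\tau\ket\mu$. Hence $\int\omega_\tau=\tr(E_\tau)/d_\tau=1$.

The natural unitary action of $G$ on the Fock space sends $\ket\mu$ to $\ket{g\mu}$. The $V_\tau$ are irreducible and pairwise inequivalent, since the two phases determine $x$ and $y$, and the spin then determines $j$. So Schur's lemma gives
\begin{equation}
\int_G\ket{g\mu}\bra{g\mu}\,dg=\sum_\tau P(\tau|\mu)\frac{E_\tau}{d_\tau}.
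\end{equation}
Taking the expectation value in $\ket z$ and dividing by $\pi^4$, we get
\begin{equation}
\int_G\pi^{-4}e^{-\|z-g\mu\|^2}dg=\sum_\tau P(\tau|\mu)\,\omega_\tau(z).
\end{equation}
The left side is the density of $g\mu+\xi$, and the right side is the density of $z$.
\end{proof}

Gaussian noise can be removed at all frequencies up to $B$, at the price of a factor $e^{O(B^2)}$ in the fluctuations. Since $h$ is Lipschitz, the higher frequencies change it by only $O(1/B)$. This leads to the following estimator, whose guarantees do not depend on the size of $\mu$.

\begin{lemma}
\label{lem:deconv}
For every $B\ge1$ there is a real function $t_B$ such that, for every $\mu$, the result $\tau$ of $\mathcal E(\mu)$ satisfies
\begin{enumerate}
\item $|\E\,t_B(\tau)-h(\mu)|\le C/B$;
\item $t_B(\tau)-\E\,t_B(\tau)$ is $Ce^{4B^2}$-subgaussian.
\end{enumerate}
Moreover, $t_B(x,y,j)$ can be computed in time polynomial in $x+y$ and $e^{B^2}$.
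\end{lemma}

\begin{proof}
See Appendix \ref{apd:deconv}.
\end{proof}

\subsection{The Algorithm}

\begin{theorem}
\label{thm:upper}
Let $0<\eps<1$ and $0<\delta\le1/3$. Let $M$ and $N$ be unknown measurements on $\C^D$, where $N$ has at most $k$ outcomes. Then $\Delta(M,N)$ can be estimated with precision $\eps$ and confidence $1-\delta$ using $O(Q(k,\ln(1/\delta))/\eps^2)$ non-adaptive Choi queries. The running time is polynomial in $k$, $1/\eps$, $\log(1/\delta)$ and $\log D$.
\end{theorem}

\begin{proof}
Whenever $M$ gives an outcome larger than $k$, we relabel it $k+1$ and replace the post-measurement state by $\ket\Phi$. Put $u_i=v(M_i)$ and $w_i=v(N_i)$ for $i\le k$. Put $u_{k+1}=(\sum_{i>k}p(M_i))^{1/2}\ket\Phi$ and $w_{k+1}=0$. Then
\begin{equation}
\sum_{i=1}^{k+1}h(u_i,w_i)^2=2\Delta^2(M,N).
\label{eq:sumh}
\end{equation}
Let $C_0$ be a sufficiently large absolute constant, and consider Algorithm \ref{alg:dist}.

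\begin{algorithm}[H]
\caption{Estimating the distance between $M$ and $N$}
\label{alg:dist}
\begin{enumerate}
\item Set $\ell=\ln(1/\delta)$, $R=\max\{1,k/\ell\}$, $B=\sqrt{1+(\ln R)/32}$ and $L=\lceil C_0Q(k,\ell)/\eps^2\rceil$.
\item Draw four independent $\Poi(L)$ numbers $L_1,\dots,L_4$. If their sum exceeds $8L$, return $0$.
\item Make $L_1$ Choi queries to $M$ and $L_2$ to $N$. For each $i\le k+1$, let $x_i$ and $y_i$ count the occurrences of outcome $i$ for the two devices. Apply weak Schur sampling to these $x_i+y_i$ post-measurement states. If the diagram is $(x_i+y_i-j_i,j_i)$, set $t_i=t_B(x_i,y_i,j_i)$.
\item Repeat step 3 with $L_3$ and $L_4$ fresh queries, obtaining $t_1',\dots,t_{k+1}'$.
\item Let $S=\max\{0,\sum_it_it_i'\}$, and return $\min\{1,\sqrt{S/(2L)}\}$.
\end{enumerate}
\end{algorithm}

Step 2 stops with probability at most $e^{-4L/3}\le\delta/2$. So it suffices to show that, without this cutoff, the error exceeds $\eps$ with probability at most $\delta/2$.

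Without the cutoff all counts are independent Poisson variables. Thus $t_i$ and $t_i'$ come from independent runs of $\mathcal E(\sqrt Lu_i,\sqrt Lw_i)$, and different $i$ are independent too. Let $a_i=\E\,t_i=\E\,t_i'$. By Lemma \ref{lem:deconv}, Eq.~(\ref{eq:sumh}) and the triangle inequality,
\begin{equation}
\big|\|a\|-\sqrt{2L}\,\Delta(M,N)\big|\le C\sqrt k/B.
\label{eq:bias}
\end{equation}
The variables $t_i-a_i$ and $t_i'-a_i$ are $\sigma$-subgaussian with $\sigma=CR^{1/8}$. By Eq.~(\ref{eq:bern}), with probability at least $1-\delta/2$,
\begin{equation}
|S-\|a\|^2|\le b_1\|a\|+b_2,\qquad b_1=C\sigma\sqrt\ell,\quad b_2=C\sigma^2(\sqrt{k\ell}+\ell).
\end{equation}
The number $b=|\sqrt S-\|a\||$ satisfies $b\max\{b,\|a\|\}\le|S-\|a\|^2|$. Hence $b^2\le b_1b+b_2$, and so $b\le b_1+\sqrt{b_2}$. Together with Eq.~(\ref{eq:bias}), this gives
\begin{equation}
\big|\sqrt S-\sqrt{2L}\,\Delta(M,N)\big|\le C\Big(\frac{\sqrt k}B+R^{1/8}\big((k\ell)^{1/4}+\sqrt\ell\big)\Big).
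\end{equation}
If $k\le\ell$, the right side is $O(\sqrt\ell)$. If $k>\ell$, it is $O(\sqrt{k/(1+\ln R)}+\sqrt k\,R^{-1/8})$. In both cases it is $O(\sqrt{Q(k,\ell)})$. After division by $\sqrt{2L}$ the error is at most $\eps$, provided that $C_0$ is large enough.

The algorithm makes at most $8L$ queries. It also performs $2(k+1)$ weak Schur samplings, each on at most $8L$ registers, and as many evaluations of $t_B$. Since $e^{B^2}=O(k)$, the running time is as stated. Implementing the sampling steps approximately adds $O(\delta)$ to the failure probability, which is absorbed by rescaling $\delta$.
\end{proof}

\subsection{A Matching Lower Bound}

For bit strings $x,y$ of equal length, let $\dist(x,y)$ be the fraction of positions where they differ. The next lemma encodes strings in measurements so that $\Delta$ reflects $\dist$, while queries reveal very few bits. We will use it again in Sec.~\ref{sec:finite}.

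\begin{lemma}
\label{lem:hard}
There are absolute constants $c_0,\eps_0>0$ with the following property. For all integers $n\ge1$, $s\ge2$ and all $0<\eps\le\eps_0$, there are a number $\beta$, random classical measurements $M^x$ and fixed classical measurements $N^x$, indexed by $x\in\{0,1\}^n$ and having at most $2n+1$ outcomes, such that:
\begin{enumerate}
\item For all $x,y$, with probability at least $1-4e^{-c_0n/s^4}$,
\begin{equation}
|\Delta^2(M^x,N^y)-\beta-100\eps\,\dist(x,y)|\le\eps.
\label{eq:encode}
\end{equation}
\item Suppose an algorithm makes at most $c_0n/(s\eps^2)$ queries to $M^x$. Its output distribution, averaged over $M^x$, is reproduced within variational distance $e^{-c_0n/s}$ by a simulator that is shown each bit of $x$ independently with probability $2^{1-s}$ and has no other access to $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{apd:hard}.
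\end{proof}

From now on we also assume $\eps_0\le1/20$.

\begin{theorem}
\label{thm:lower}
Let $k\ge2$, $0<\eps\le\eps_0$ and $0<\delta\le1/3$. Estimating the distance between two measurements with at most $k$ outcomes, with precision $\eps$ and confidence $1-\delta$, requires $\Omega(Q(k,\ln(1/\delta))/\eps^2)$ queries. This holds in every dimension, and even if one of the measurements is known.
\end{theorem}

\begin{proof}
Let $T$ be the number of queries, $\ell=\ln(1/\delta)$ and $R=k/\ell$. Let $R_0$ be a large absolute constant.

Suppose first that $R<R_0$, so that $Q(k,\ell)=O(\ell)$. Take $N=\{I\}$ and $M=\{\sqrt{1-\eta}\,I,\sqrt\eta\,I\}$ with $\eta=18\eps^2$. Then $\Delta^2(M,N)=1-\sqrt{1-\eta}\ge9\eps^2$. With probability $(1-\eta)^T$ the device $M$ gives only outcome $1$. Conditioned on this, the algorithm behaves as if the unknown device were $N$, so it outputs at most $\eps$ with probability at least $1-\delta$. That output is wrong for $M$. Hence $(1-\eta)^T(1-\delta)\le\delta$, and $T=\Omega(\ell/\eps^2)$.

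Now let $R\ge R_0$. Apply Lemma \ref{lem:hard} with $n=\lfloor(k-1)/2\rfloor\ge k/4$ and $s=\lceil\log_2(20R)\rceil$. Since $R/s^4\to\infty$ as $R\to\infty$, we can choose $R_0$ so that $c_0n/s^4\ge4\ell$. Let the known measurement be $N^{0^n}$, and let the unknown one be $M^x$ with $x\in\{0^n,1^n\}$. We guess $x$ by comparing the squared estimate with $\beta+50\eps$.

Assume that $T\le c_0n/(s\eps^2)$. Then the simulator guesses each of the two strings with error at most $\delta+5e^{-4\ell}\le5\delta/4$. However, it is shown no bit at all with probability
\begin{equation}
(1-2^{1-s})^n\ge e^{-2^{2-s}n}\ge e^{-\ell/10}=\delta^{1/10}.
\end{equation}
So its two error probabilities sum to at least $\delta^{1/10}$, which exceeds $5\delta/2$ when $\delta\le1/3$. This contradiction shows that $T>c_0n/(s\eps^2)=\Omega(Q(k,\ell)/\eps^2)$.
\end{proof}

\section{Estimating the Distance to a Finite Set}
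\label{sec:finite}

The sharp dependence on $\delta$ in Theorem \ref{thm:upper} lets us compare one device with many known measurements at once. To use the same copies for all of them, we rely on the quantum OR argument of Harrow, Lin and Montanaro \cite{HLM17}, in a short form that ignores running time. The lower bound combines Lemma \ref{lem:hard} with the limited-independence method of Buhrman, Fortnow, Newman and R\"ohrig \cite{BFNR08}.

\begin{theorem}
\label{thm:finite}
Let $k,m\ge2$ and $0<\eps\le\eps_0$. Let $\cS$ be a known nonempty set of at most $m$ measurements, each with at most $k$ outcomes. For an arbitrary unknown $M$, the distance $\Delta(M,\cS)$ can be estimated with precision $\eps$ and confidence $2/3$ using $O(Q(k,\ln m)/\eps^2)$ queries. Conversely, for all such $k,m,\eps$ there are a dimension and a set $\cS$ for which $\Omega(Q(k,\ln m)/\eps^2)$ queries are necessary.
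\end{theorem}

\begin{proof}
\emph{Upper bound.} We first distinguish $\Delta(M,\cS)\le b$ from $\Delta(M,\cS)\ge b+\gamma$. For $N\in\cS$, consider the test that runs Algorithm \ref{alg:dist} with precision $\gamma/3$ and $\delta=1/(1000m)$, prepares the states of $N$ itself, and accepts if the estimate is below $b+\gamma/2$. Let $\rho$ be the joint state of the results of $8L=O(Q(k,\ln m)/\gamma^2)$ Choi queries to $M$, with outcomes above $k$ merged as before. The test accepts with probability $\tr(\Lambda_N\rho)$ for a known operator $0\le\Lambda_N\le I$.

Let $\Pi$ project onto the eigenspaces of $\sum_N\Lambda_N$ with eigenvalue at least $1/100$. We measure $\{\Pi,I-\Pi\}$ on $\rho$ and accept on $\Pi$. If $\Delta(M,\cS)\ge b+\gamma$, then $\tr(\Pi\rho)\le100m\delta=0.1$. If $\Delta(M,N)\le b$ for some $N\in\cS$, then in Frobenius norm
\begin{equation}
\sqrt{1-\delta}\le\|\Lambda_N^{1/2}\rho^{1/2}\|_F\le\|\Pi\rho^{1/2}\|_F+\|\Lambda_N^{1/2}(I-\Pi)\rho^{1/2}\|_F\le\sqrt{\tr(\Pi\rho)}+0.1,
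\end{equation}
so $\tr(\Pi\rho)\ge0.8$.

Now we search for the distance, starting from the interval $[0,1]$. In stage $j=1,\dots,J$, where $J=\lceil\log_{3/2}(1/\eps)\rceil$, we test the bottom third of the current interval against the top third, and discard the one that is ruled out. The gap in stage $j$ is at least $(3/2)^{J-j}\eps/3$. A majority vote over $O(J-j+1)$ repetitions reduces the error of this stage to $2^{-(J-j)}/6$. So with probability at least $2/3$ the final interval, of length at most $\eps$, contains $\Delta(M,\cS)$. The series $\sum_{r\ge0}(r+1)(4/9)^r$ converges, and hence the total number of queries is $O(Q(k,\ln m)/\eps^2)$.

\emph{Lower bound.} Let $\ell=\ln m$. If $\ell$ is bounded by a constant, Theorem \ref{thm:lower} gives the claim with a one-element set. So assume that $\ell$ is large, and put $d=\lfloor\ell\rfloor$ and $\kappa=\lfloor d/100\rfloor$.

For large $d$ we have $\sum_{j\le\kappa}\binom dj<2^{\lfloor d/10\rfloor}$. So we can greedily choose $d$ vectors in $\mathbb F_2^{\lfloor d/10\rfloor}$ of which any $\kappa$ are linearly independent. The matrix with these columns generates a code $\cC\subseteq\{0,1\}^d$ with $|\cC|\le2^{d/10}\le m$, and any $\kappa$ bits of a random codeword are uniformly distributed. Call $x\in\{0,1\}^d$ \emph{far} if $1/4\le\dist(x,y)\le3/4$ for all $y\in\cC$. By Hoeffding's inequality, a uniform $x$ is far with probability at least $1-2^{d/10+1}e^{-d/8}\ge0.99$. We will distinguish a random codeword from a uniform string. Let $T$ be the number of queries, $R=k/\ell$, and $R_1$ a large constant.

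Suppose $R\ge R_1$. Let $n\ge k/4$ be the largest multiple of $d$ with $2n+1\le k$, and let $s=\lceil\log_2(10^5R)\rceil$. Write $\bar x$ for $x$ with every bit repeated $n/d$ times. Use Lemma \ref{lem:hard} with $\cS=\{N^{\bar y}:y\in\cC\}$ and $M=M^{\bar x}$. For large $R_1$ we have $4me^{-c_0n/s^4}\le0.01$. So Eq.~(\ref{eq:encode}) holds for all members of $\cS$ with probability at least $0.99$, and the simulation error is at most $0.01$. On that event $\Delta^2(M,\cS)\le\beta+\eps$ if $x\in\cC$, and $\Delta^2(M,\cS)\ge\beta+24\eps$ if $x$ is far.

If $T\le c_0n/(s\eps^2)$, the simulator therefore distinguishes a random codeword from a uniform string with advantage at least $1/3-0.05$. But the expected number of bits shown to it is $2^{1-s}n\le10^{-5}\ell\le\kappa/100$. With probability at least $0.99$ it sees at most $\kappa$ bits, and then its view has the same law in both cases. So its advantage is at most $0.01$, a contradiction. Hence $T=\Omega(Q(k,\ell)/\eps^2)$.

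Finally, suppose $R<R_1$, so that $Q(k,\ell)=O(\ell)$. Take $D=d$ and $U_x=\mathrm{diag}((-1)^{x_1},\dots,(-1)^{x_d})$. Let $\cS$ consist of the one-outcome measurements $\{U_y\}$ for $y\in\cC$, and let $M=\{10\eps U_x,\sqrt{1-100\eps^2}\,I\}$. Then
\begin{equation}
\Delta^2(M,\{U_y\})=1-10\eps\,|1-2\dist(x,y)|.
\end{equation}
Thus $\Delta^2(M,\cS)$ equals $1-10\eps$ for $x\in\cC$, and is at least $1-5\eps$ for far $x$. The squared estimate separates these cases, so the algorithm has advantage at least $1/3-0.01$.

Each query gives outcome $1$ with probability $100\eps^2$, independently of its input and of the past. Conditioned on a sequence of outcomes with $j$ ones, the algorithm makes $j$ calls to $U_x$. Its acceptance probability is then a polynomial in $x$ of degree at most $2j$ \cite{BBC+01}. If $2j\le\kappa$, this polynomial has the same mean on $\cC$ as on $\{0,1\}^d$. If $T\le\kappa/(20000\eps^2)$, then $2j\le\kappa$ with probability at least $0.99$ by Markov's inequality, and the advantage is at most $0.01$. Hence $T=\Omega(\ell/\eps^2)$.
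\end{proof}

Running the estimator with precision $\eps/3$ gives an $\eps$-tester for $\cS$. This improves the finite-set theorem of \cite{Wan12} for all parameters. Our lower bound concerns estimation, and we do not claim that this tester is optimal.

\section{Testing the Equality of Two Measurements}
\label{sec:equal}

Deciding whether a distance is zero is easier than estimating it. For distributions $p,q$ on $k$ points, let $H^2(p,q)=\frac12\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. For small $\eps$, distinguishing $p=q$ from $H(p,q)\ge\eps$ with constant confidence takes $\Theta(\min\{k^{2/3}/\eps^{8/3},k^{3/4}/\eps^2\})$ samples. The upper bound is Theorem 5 of Daskalakis, Kamath and Wright \cite{DKW18}, and the lower bound is due to Diakonikolas and Kane \cite{DK16}. We show that comparing the post-measurement states as well costs only a constant factor.

\begin{theorem}
\label{thm:equal}
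Let $k\ge2$, and let $\eps$ be below a suitable absolute constant. For unknown measurements $M,N$ with at most $k$ outcomes, distinguishing $\Delta(M,N)=0$ from $\Delta(M,N)\ge\eps$ with probability $0.8$ has query complexity $\Theta(\min\{k^{2/3}/\eps^{8/3},k^{3/4}/\eps^2\})$.
\end{theorem}

\begin{proof}
For classical measurements $\Delta=H$, which gives the lower bound. For the upper bound let $p_i=p(M_i)$ and $q_i=p(N_i)$. Recall that the swap test on pure states $\phi,\psi$ fails with probability $(1-|\ip\phi\psi|^2)/2$.

\begin{algorithm}[H]
\caption{Testing whether $M$ and $N$ are equal}
\begin{enumerate}
\item Using the outcomes of Choi queries, run the tester of \cite{DKW18} for $p=q$ against $H(p,q)\ge\eps/2$, with error $0.1$. Reject if it rejects.
\item Set $L=4\sqrt k/\eps^2$ and repeat the following $1000$ times. Make an independent $\Poi(L)$ number of Choi queries to each device. For each outcome $i$, form as many disjoint pairs $(\tilde v(M_i),\tilde v(N_i))$ as possible, and apply the swap test to each pair. Reject if any swap test fails.
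\item Accept.
\end{enumerate}
\end{algorithm}

If $\Delta(M,N)=0$, only step 1 can reject. If $H(p,q)\ge\eps/2$, step 1 rejects with probability at least $0.9$. It remains to treat the case $\Delta(M,N)\ge\eps$ and $H(p,q)<\eps/2$.

Let $r_i=\min\{p_i,q_i\}$ and $\theta_i=1-|\ip{\tilde v(M_i)}{\tilde v(N_i)}|$, with $\theta_i=0$ when $r_i=0$. Since $\sqrt{p_iq_i}\le2r_i+(\sqrt{p_i}-\sqrt{q_i})^2/4$,
\begin{equation}
\eps^2\le\Delta^2(M,N)=H^2(p,q)+\sum_i\sqrt{p_iq_i}\,\theta_i\le\frac32H^2(p,q)+2\sum_ir_i\theta_i.
\end{equation}
So the numbers $z_i=Lr_i\theta_i$ have sum at least $\sqrt k$. By the Cauchy--Schwarz inequality, $\sum_i\min\{1,z_i^2\}\ge1$.

Fix a repetition and an outcome $i$, and let $\lambda=Lr_i$. Each swap test fails with probability at least $\theta_i/2$. If $\lambda\le1$, at least one pair is formed with probability at least $(1-e^{-\lambda})^2\ge\lambda^2/4$, so $i$ causes a rejection with probability at least $z_i^2/8$. If $\lambda>1$, each count is at least $\lambda/2$ with probability at least $1/8$, by the Paley--Zygmund inequality. Then $i$ causes a rejection with probability at least $(1-e^{-z_i/4})/64$. Both bounds are at least $\min\{1,z_i^2\}/320$. Outcomes and repetitions are independent, so step 2 rejects with probability at least $1-e^{-1000/320}>0.95$.

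Step 2 makes $2000L$ queries on average. Stopping it at $100$ times this number adds at most $0.01$ to the error. Since $L=O(\sqrt k/\eps^2)$, the cost of step 1 dominates.
\end{proof}

\section{Testing the Stabilizer Measurements}
\label{sec:stab}

A stabilizer measurement on $n$ qubits is $P^\sigma=\{(I+\sigma)/2,(I-\sigma)/2\}$, where $\sigma\in\{I,X,Y,Z\}^{\otimes n}$. The tester of \cite{Wan12} estimates several probabilities with precision $O(\eps^2)$, which costs $O(1/\eps^4)$ queries. We avoid these estimates by using the bound $\|M_i\|\le1$ on the operator norm.

\begin{theorem}
\label{thm:stab}
For $0<\eps\le1/2$, the stabilizer measurements can be efficiently $\eps$-tested with $\lceil2/\eps^2\rceil+4$ queries. Every $\eps$-tester makes at least $1/(4\eps^2)$ queries.
\end{theorem}

\begin{proof}
The vectors $v(\sigma)$ form the Bell basis of $2n$ qubits. We use the following test.

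\begin{algorithm}[H]
\caption{A tester for the stabilizer measurements}
\begin{enumerate}
\item Make four Choi queries and measure each post-measurement state in the Bell basis. Let $\sigma$ be the first non-identity label obtained, or $\sigma=I$ if there is none. Set $P=P^\sigma$.
\item Make $\lceil2/\eps^2\rceil$ further Choi queries. For each, reject unless the outcome $i$ has $P_i\ne0$ and the post-measurement state passes the projection onto $\tilde v(P_i)$.
\item Accept.
\end{enumerate}
\end{algorithm}

Suppose $M=P^{\sigma'}$. If $\sigma'=I$, every label is $I$. Otherwise each label is $I$ or $\sigma'$ with equal probability. So $\sigma=\sigma'$ with probability at least $15/16$, and then step 2 never rejects.

For an arbitrary $M$ we have $|\tr(P_iM_i)|\le\tr P_i$. Hence one query in step 2 passes with probability
\begin{equation}
\sum_{i:P_i\ne0}\frac{|\tr(P_iM_i)|^2}{D\,\tr P_i}\le\frac1D\sum_i|\tr(P_iM_i)|=1-\Delta^2(M,P).
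\end{equation}
If $M$ is $\eps$-far from all stabilizer measurements, it is thus accepted with probability at most $e^{-2}$, whatever $\sigma$ is. Each $\tilde v(P_i)$ is a stabilizer state, so the test needs only Clifford circuits of polynomial size.

For the lower bound, fix a stabilizer measurement $P$, let $\eta=2\eps^2$, and let $M=\{\sqrt{1-\eta}\,P_1,\sqrt{1-\eta}\,P_2,\sqrt\eta\,I\}$. By the Cauchy--Schwarz inequality, every $N$ with at most two outcomes has $\Delta^2(M,N)\ge1-\sqrt{1-\eta}\ge\eps^2$. In $T$ queries, outcome $3$ is absent with probability at least $1-\eta T$, and conditioned on this the tester behaves as on $P$. So $\frac23(1-\eta T)\le\frac13$, which gives $T\ge1/(4\eps^2)$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

We have determined, up to constant factors, the number of queries needed to estimate the distance between two measurements, for all values of $k$ and $\delta$ and all small $\eps$. The hard instances are classical. So, for this task, comparing post-measurement states of arbitrary dimension is no harder than comparing outcome distributions. The same holds for equality testing. We also found the optimal bounds for the distance to a finite set and for stabilizer testing.

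Several questions remain. First, Algorithm \ref{alg:dist} measures all the states of one outcome jointly, and it would be useful to know the cost when only two registers can be measured at a time. Second, one may allow several Kraus operators per outcome. The post-measurement states are then mixed, and the Gaussian problem no longer has a fixed dimension. Third, our algorithm for finite sets is efficient only in queries, and we do not know for which natural sets it can be made efficient in time.

\appendix

\section{Proof of Lemma \ref{lem:deconv}}
\label{apd:deconv}

Let $\varphi$ be the probability density on $\R$ proportional to $(\sin(x/4)/x)^4$. It is even and has a finite second moment. Its Fourier transform $\hat\varphi(\nu)=\int\varphi(x)e^{-i\nu x}dx$ is twice continuously differentiable and is supported in $[-1,1]$. Define a real even function $K_1$ by
\begin{equation}
\hat K_1(\nu)=\hat\varphi(\nu/B)\,e^{\nu^2/4}.
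\end{equation}
This transform is supported in $[-B,B]$. It and its second derivative are bounded by $CB^2e^{B^2/4}$. By Plancherel's theorem,
\begin{equation}
\|(1+x^2)K_1\|_2\le CB^{5/2}e^{B^2/4}\le Ce^{B^2/2}.
\end{equation}
The Cauchy--Schwarz inequality then gives
\begin{equation}
\int(1+|x|)|K_1(x)|\,dx\le Ce^{B^2/2},\qquad\int_{|x|>A}(1+|x|)|K_1(x)|\,dx\le\frac{Ce^{B^2/2}}{\sqrt A}\quad(A\ge1).
\label{eq:kernel}
\end{equation}
On $\R^8$ put $K(\zeta)=\prod_{j=1}^8K_1(\zeta_j)$ and $\varphi_B(\zeta)=\prod_{j=1}^8B\varphi(B\zeta_j)$. Define
\begin{equation}
f=h*K,\qquad t_B(\tau)=\int f(z)\,\omega_\tau(z)\,dz.
\end{equation}
The convolution converges absolutely, because $h$ grows at most linearly. By Eq.~(\ref{eq:kernel}), $f$ is Lipschitz with constant $\sqrt2\|K\|_1\le Ce^{4B^2}$. If $z$ is drawn as in Lemma \ref{lem:gauss}, then $t_B(\tau)=\E[f(z)\,|\,\tau]$.

Each coordinate of $\xi$ has characteristic function $e^{-\nu^2/4}$. So the convolution of $K$ with the density of $\xi$ is $\varphi_B$, and
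\begin{equation}
\E_\xi f(g\mu+\xi)=(h*\varphi_B)(g\mu).
\end{equation}
Since $h$ is Lipschitz and $G$-invariant, for every $g$ we have
\begin{equation}
|(h*\varphi_B)(g\mu)-h(\mu)|\le\sqrt2\int\|\zeta\|\varphi_B(\zeta)\,d\zeta\le C/B.
\label{eq:smooth}
\end{equation}
Averaging over $g$ and using Lemma \ref{lem:gauss} proves statement 1.

Given $g$, the variable $f(g\mu+\xi)$ minus its conditional mean is $Ce^{4B^2}$-subgaussian, by Gaussian concentration. By Eq.~(\ref{eq:smooth}), that conditional mean lies in a fixed interval of length $C/B$. Hence $f(z)-\E f(z)$ is $Ce^{4B^2}$-subgaussian. By Jensen's inequality, so is its conditional expectation given $\tau$. This proves statement 2.

Both statements remain true, with larger constants, if each value of $t_B$ is changed by at most $1/B$. So it suffices to evaluate the $16$-dimensional integral
\begin{equation}
\iint h(z-\zeta)K(\zeta)\omega_\tau(z)\,d\zeta\,dz
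\end{equation}
to this accuracy. The function $P(\tau|z)=\bra zE_\tau\ket z$ is computed in polynomial time from Clebsch--Gordan coefficients. It is $1$-Lipschitz, because the trace distance between $\ket z$ and $\ket{z'}$ is at most $\|z-z'\|$. It is also bounded by the Poisson probability $e^{-\|z\|^2}\|z\|^{2(x+y)}/(x+y)!$. The function $K_1$ is a one-dimensional Fourier integral. It and its derivative are bounded by $e^{O(B^2)}$, and its tails obey Eq.~(\ref{eq:kernel}). Therefore a Riemann sum suffices, on a cube whose side and inverse mesh are polynomial in $x+y$ and $e^{B^2}$. We take this sum as the final value of $t_B$. \qed

\section{Proof of Lemma \ref{lem:hard}}
\label{apd:hard}

\emph{Matching moments.} We first construct random variables $X_0,X_1\in[0,s^2]$ such that, for absolute constants $C_1,c_1>0$,
\begin{equation}
\E X_0^j=\E X_1^j\ \ (0\le j\le s),\qquad\E X_0=\E X_1\le C_1,\qquad\alpha:=\E\sqrt{X_1}-\E\sqrt{X_0}\ge c_1.
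\label{eq:match}
\end{equation}
Let $\Gamma=\{0,2,3\}\cup\{1^2,2^2,\dots,s^2\}$. For $a\in\Gamma$ put
\begin{equation}
w_a=\prod_{b\in\Gamma\setminus\{0\}}b\Big/\prod_{b\in\Gamma\setminus\{a\}}(b-a).
\end{equation}
Then $w_0=1$, and partial fractions give
\begin{equation}
\sum_{a\in\Gamma}\frac{w_a}{a+t}=\frac1t\prod_{b\in\Gamma\setminus\{0\}}(1+t/b)^{-1}.
\label{eq:pf}
\end{equation}
The right side is $O(t^{-s-3})$ as $t\to\infty$. Expanding the left side in powers of $1/t$ shows that $\sum_aw_aa^j=0$ for $0\le j\le s+1$.

Next, $\sqrt a=\frac1\pi\int_0^\infty\frac a{a+t}\,t^{-1/2}dt$, and $\sum_{b\ne0}1/b\le\pi^2/6+5/6<\pi$. Using $\sum_aw_a=0$ and Eq.~(\ref{eq:pf}), we obtain
\begin{equation}
-\sum_aw_a\sqrt a=\frac1\pi\int_0^\infty t^{-1/2}\prod_{b\ne0}(1+t/b)^{-1}dt\ge\frac1\pi\int_0^\infty t^{-1/2}e^{-\pi t}dt=\frac1\pi.
\end{equation}
To bound the weights, note that $\prod_{0\le i\le s,\,i\ne j}|i^2-j^2|=(s-j)!(s+j)!/2$ for $1\le j\le s$. Hence
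\begin{equation}
|w_{j^2}|=\frac{(s!)^2}{(s-j)!(s+j)!}\cdot\frac{12}{|j^2-2|\,|j^2-3|}\le\frac{96}{j^4}.
\end{equation}
Also $|w_2|=3\prod_{i=1}^s|1-2/i^2|^{-1}$ and $|w_3|=2\prod_{i=1}^s|1-3/i^2|^{-1}$ are bounded uniformly in $s$. So $\sum_a(1+a)|w_a|\le C$. The positive and negative parts of $w$ have equal total mass, and this mass lies in $[1,C]$. Normalize them to be the laws of $X_0$ and $X_1$ respectively. Then Eq.~(\ref{eq:match}) holds.

\emph{The measurements.} Let $\eta=(100\eps/\alpha)^2$, which is at most $1$ for small $\eps_0$. Name the outcomes $*$ and $(i,b)$, where $1\le i\le n$ and $b\in\{0,1\}$. Given $x$, draw independent variables $X_{i,b}$, distributed as $X_1$ if $b=x_i$ and as $X_0$ otherwise. Put
\begin{equation}
r_{i,b}=\eta X_{i,b}/n,\qquad r_*=1,\qquad Z=1+\sum_{i,b}r_{i,b}.
\end{equation}
Let $M^x$ be the classical measurement with distribution $r/Z$. Let $N^y$ be the classical measurement that is uniform on the $n$ outcomes $(i,y_i)$.

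\emph{Statement 1.} We have
\begin{equation}
1-\Delta^2(M^x,N^y)=\sqrt{\eta/Z}\,A,\qquad A=\frac1n\sum_i\sqrt{X_{i,y_i}},\qquad\E A=\E\sqrt{X_1}-\alpha\,\dist(x,y).
\end{equation}
By Hoeffding's inequality, for small $c_0$ the two bounds
\begin{equation}
|A-\E A|\le\alpha/200,\qquad Z\le1+(2C_1+1)\eta
\end{equation}
both hold with probability at least $1-4e^{-c_0n/s^4}$. On this event $A\le2\sqrt{C_1}$, so $0\le A-A/\sqrt Z\le A(Z-1)\le\alpha/200$ when $\eps_0$ is small. Therefore $1-\Delta^2(M^x,N^y)$ differs from $\sqrt\eta\,\E A$ by at most $\sqrt\eta\,\alpha/100=\eps$. This is Eq.~(\ref{eq:encode}) with $\beta=1-\sqrt\eta\,\E\sqrt{X_1}$.

\emph{Statement 2.} Let $\lambda=n/(12s\eta)$. Given $r$, draw independent counts $Y_o\sim\Poi(\lambda r_o)$ for all outcomes $o$, and list each $o$ exactly $Y_o$ times, in a uniformly random order. Given $r$ and its length, this list consists of independent samples from $r/Z$. Its length is at least $Y_*$, which is at least $\lambda/2$ except with probability $e^{-\lambda/8}\le e^{-n/(96s)}$. For small $c_0$ we have $\lambda/2\ge c_0n/(s\eps^2)$. So the counts suffice to answer all the queries, except with probability $e^{-c_0n/s}$.

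It remains to generate the counts from few bits of $x$. The law of $Y_*$ does not depend on $x$. After averaging over $r$, the counts are independent, and each $Y_{i,b}$ has one of the two mixed Poisson laws $\Poi(\vartheta_0)$ and $\Poi(\vartheta_1)$, where $\vartheta_b=X_b/(12s)\in[0,s/12]$. Expanding the exponential and using Eq.~(\ref{eq:match}),
\begin{equation}
\sum_{y\ge0}\Big|\E\frac{e^{-\vartheta_0}\vartheta_0^y}{y!}-\E\frac{e^{-\vartheta_1}\vartheta_1^y}{y!}\Big|
\le\sum_{y+j>s}\frac{(s/12)^{y+j}}{y!\,j!}=\sum_{t>s}\frac{(s/6)^t}{t!}\le\sum_{t>s}(e/6)^t\le2^{-s}.
\end{equation}
So the laws of $(Y_{i,0},Y_{i,1})$ for $x_i=0$ and $x_i=1$ are within variational distance $2^{1-s}$. They can thus be written as $(1-2^{1-s})\nu+2^{1-s}\nu_{x_i}$, for distributions $\nu,\nu_0,\nu_1$. The simulator draws the pair from $\nu_{x_i}$ if it is shown $x_i$, and from $\nu$ otherwise. This produces the counts with exactly the right law. \qed

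\end{document}
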